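# The cost of not knowing the operator norms in inertial projection algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Jiang solve the split equality problem by an inertial projection algorithm with one norm-free stepsize for both variables. We determine what can be gained, in the worst case over Hilbert spaces, by tuning the variables separately. Each variable receives its own nonnegative stepsize and its own inertial parameter in $[0,1]$, chosen from the whole history and from arbitrary one-step line searches, possibly at random. We prove that any homogeneous residual bound for such a rule, if it tends to zero, is matched up to an absolute constant by FISTA with one fixed ratio of stepsizes. When $\|A\|/\|B\|$ is only known to lie in $[1/\Lambda,\Lambda]$, the optimal normalized residual among $N$ iterates has order $\min\{1,\Lambda/N\}$, against $1/N$ for known norms. An anchored algorithm, which lies outside this class, avoids the loss given positive lower estimates of the norms.

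*Keywords:* Split equality problem, inertial extrapolation, self-adaptive stepsize, lower complexity bound.

*2020 MSC:* 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

This article concerns the split equality problem (SEP) of Moudafi [9].

**Problem 1.1.** Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. Find
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$

We assume that the solution set $\Gamma$ is nonempty. Dong and Jiang [4] proved weak convergence of the following method, under a summability condition on the inertial terms.

**Algorithm 1.2.** With $\bar r_k=A\bar x_k-B\bar y_k$,
$$\begin{cases}(\bar x_k,\bar y_k)=(x_k,y_k)+\alpha_k(x_k-x_{k-1},\,y_k-y_{k-1}),\\ x_{k+1}=P_C(\bar x_k-\gamma_kA^*\bar r_k),\qquad y_{k+1}=P_Q(\bar y_k+\gamma_kB^*\bar r_k),\end{cases}$$
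where $0\le\alpha_k\le\alpha<1$, $\sigma_k\in[\varepsilon,1-\varepsilon]$ and
$$\gamma_k=\sigma_k\min\left\{\frac{\|\bar r_k\|^2}{\|A^*\bar r_k\|^2},\frac{\|\bar r_k\|^2}{\|B^*\bar r_k\|^2}\right\}.$$

This stepsize, due to Dong, He and Zhao [3], requires neither $\|A\|$ nor $\|B\|$. However, it lets the larger operator set the pace of both variables. One would like to learn a separate stepsize for each variable during the run. We therefore consider a wider scheme.

**Algorithm 1.3.** Start from $(x_0,y_0)=(x_1,y_1)\in C\times Q$ and set
$$\begin{cases}\bar x_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad \bar y_k=y_k+\beta_k(y_k-y_{k-1}),\\ x_{k+1}=P_C(\bar x_k-\gamma_kA^*\bar r_k),\qquad y_{k+1}=P_Q(\bar y_k+\tau_kB^*\bar r_k),\end{cases}\tag{1.1}$$
where $\alpha_k,\beta_k\in[0,1]$ and $\gamma_k,\tau_k\ge0$.

We measure the error and the size of the problem by
$$e_N=\min_{1\le k\le N}\|Ax_k-By_k\|,\qquad M=\inf_{(x^*,y^*)\in\Gamma}\big(\|A\|\|x_1-x^*\|+\|B\|\|y_1-y^*\|\big).$$
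The number $M$ does not depend on the units chosen for $x$ and for $y$. If the norms are known, FISTA [1] applied after rescaling is an instance of (1.1) with $e_N=O(M/N)$. Nemirovsky's lower bound for linear equations [10] shows that this order is optimal.

We show that no self-adaptive rule in the sense of Definition 2.1 achieves it. Suppose $\|A\|\le a$, $\|B\|\le b$, $\|x_1-x^*\|\le R$ and $\|y_1-y^*\|\le S$, and put
$$\Phi_N^\omega(a,b,R,S)=R\min\Big\{a,\frac{a+\omega b}{N}\Big\}+S\min\Big\{b,\frac{b+a/\omega}{N}\Big\}.\tag{1.2}$$
For each rule there is one $\omega\in[0,\infty]$ such that every homogeneous worst-case bound for the rule is at least $\Phi_N^\omega/644$, for all $a,b,R,S,N$ at once. For $0<\omega<\infty$, FISTA with the fixed ratio $\tau_k/\gamma_k=\omega^2$ achieves $3\Phi_N^\omega$. In this sense, adapting the ratio gains at most a constant factor. The terms of (1.2) that contain $\omega$ are the new part of the lower bound, and they can exceed the classical terms by an arbitrarily large factor.

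Other lower bounds treat a particular rule, such as the Polyak stepsize [6], or predetermined schedules [8]. Carmon and Hinder [2] study the price of unknown parameters in stochastic optimization. On the positive side, Kunstner et al. [7] learn coordinatewise stepsizes by backtracking for unconstrained strongly convex problems, and Zhang, Gao and Udell [14] learn scalings for splitting methods. The closest phenomenon known to us occurs in online learning, where mirror descent with varying stepsizes can fail although dual averaging succeeds [5, 12]. We obtain a separation of this kind for a fixed objective, and it holds for all rules in our class.

The paper is organized as follows. Section 2 defines the rules and collects the tools. Section 3 proves the lower bound and its sharpness. Section 4 removes the loss by anchoring and compares the methods on our example.

## 2. Preliminaries

We write $z=(x,y)$, $Gz=Ax-By$ and $Z=C\times Q$. The *report* at $z$ is the list $(x,y,Ax,By,A^*Gz,B^*Gz)$.

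**Definition 2.1.** At iteration $k$, each choice $\pi=(\alpha,\beta,\gamma,\tau)\in[0,1]^2\times[0,\infty)^2$ in (1.1) would produce an extrapolated point $\bar z(\pi)$ and a next iterate $z^+(\pi)$. Let $I_k$ be the map that assigns to every $\pi$ the reports at these two points. A *rule* selects $(\alpha_k,\beta_k,\gamma_k,\tau_k)$ as a function of $I_1,\dots,I_k$. It may also depend measurably on a random seed that is independent of the problem.

This definition includes Algorithm 1.2 with the on-line inertia of [4]. It also allows Barzilai–Borwein stepsizes, separate backtracking for each variable, resetting the inertia to zero, and exact minimization of the next residual over all four parameters.

**Definition 2.2.** For $a,b,R,S>0$, let $\mathcal P(a,b,R,S)$ consist of the problems, with starting points, such that $\|A\|\le a$, $\|B\|\le b$, and some solution satisfies $\|x_1-x^*\|\le R$ and $\|y_1-y^*\|\le S$. A *guarantee* for a rule is a sequence of functions $\Psi_N$ such that $\mathbb E\,e_N\le\Psi_N(a,b,R,S)$ on every class $\mathcal P(a,b,R,S)$, and
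$$\Psi_N(\lambda a,\lambda b,\mu R,\mu S)=\lambda\mu\,\Psi_N(a,b,R,S),\qquad \lambda,\mu>0.$$

Homogeneity says that the bound has the units of a residual. The rule itself need not be scale invariant.

The next lemma is the standard optimality condition for projections.

**Lemma 2.3.** *Let $K$ be a closed convex subset of a Hilbert space and let $u\in K$. Then $u=P_K\hat u$ if and only if $\langle\hat u-u,u'-u\rangle\le0$ for all $u'\in K$. If $K=\{u:\langle n_1,u\rangle\le0,\ \langle n_2,u\rangle\le0\}$, then $P_K\hat u=\hat u-\mu n_1-\nu n_2$ for some $\mu,\nu\ge0$.*

We also need the Chebyshev construction that underlies the classical lower bound (see [10]). We include its proof.

**Lemma 2.4.** *For each $N\ge1$ there are a nonnegative diagonal operator $D$ on $\ell^2$ with $\|D\|=1$ and a unit vector $v$, both supported on the first $N$ coordinates, with the following property. If $W$ is a real polynomial of degree less than $N$ and $w=W(D^2)v$, then*
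$$\|w\|\le2N\|Dw\|,\qquad |W(0)|\le2N\|Dw\|.$$

*Proof.* Put $m=2N-1$, and let the nonzero entries of $D$ be $d_j=\sin\frac{(2j-1)\pi}{2m}$, $1\le j\le N$. Then $1/m\le d_1<\dots<d_N=1$, which gives the first inequality.

Lagrange interpolation gives $W(0)=\sum_j l_jW(d_j^2)$, where $l_j=\prod_{i\ne j}d_i^2/(d_i^2-d_j^2)$ has sign $(-1)^{j-1}$. Apply this formula to the polynomial $U$ of degree $N-1$ defined by $\sin m\phi=\sin\phi\;U(\sin^2\phi)$. Since $U(0)=m$ and $d_jU(d_j^2)=(-1)^{j-1}$, we get $\sum_j|l_j|/d_j=m$. Thus $v_j=(|l_j|/(md_j))^{1/2}$ defines a unit vector. By the Cauchy–Schwarz inequality,
$$|W(0)|\le m\sum_jv_j^2d_j|W(d_j^2)|\le m\|Dw\|.\qquad\square$$

For the upper bounds we use $f(z)=\frac12\|Gz\|^2$ and its linearization $\ell(z;\bar z)=\langle G\bar z,Gz\rangle-\frac12\|G\bar z\|^2$. They satisfy
$$f(z)=\ell(z;\bar z)+\tfrac12\|G(z-\bar z)\|^2.\tag{2.1}$$

## 3. The main results

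We first construct the hard problems. Let $H_1=H_2=H_3=\mathbb R^3\times\ell^2$, with elements $u=(p,q,s,w)$ and $u'=(p',q',s',w')$. Fix $N\ge1$, take $D$ and $v$ from Lemma 2.4, and define
$$\begin{aligned}A_0u&=(-p,\ p-q,\ 0,\ 0),&\qquad A_Nu&=(-p,\ p-q,\ 0,\ 2NDw),\\ B_0u'&=(p',\ 0,\ q'-p',\ 0),& B_Nu'&=(p',\ 0,\ q'-p',\ -2NDw'),\end{aligned}$$
$$K_0=\{u:\ p\le s\},\qquad K_N=\{u:\ p\le s\le2(p-q)+\langle v,w\rangle\}.$$
Then $\|A_0\|,\|B_0\|\le2$ and $\|A_N\|=\|B_N\|=2N$.

For $\omega\in(0,\infty)$, let $x_1=\omega^{-1}(-1,-1,0,0)$ and $y_1=0$. We consider three problems with this starting point.

| Problem | $A$ | $B$ | $C$ | $Q$ |
|---|---|---|---|---|
| $\mathsf O_\omega$ | $\omega A_0$ | $B_0$ | $x_1+\omega^{-1}K_0$ | $K_0$ |
| $\mathsf X_{\omega,N}$ | $\omega A_N$ | $B_0$ | $x_1+\omega^{-1}K_N$ | $K_0$ |
| $\mathsf Y_{\omega,N}$ | $\omega A_0$ | $B_N$ | $x_1+\omega^{-1}K_0$ | $K_N$ |

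We work in the coordinates $u=\omega(x-x_1)$ and $u'=y$. The stepsize for $u$ is then $\tilde\gamma=\omega^2\gamma$, and
$$Gz=(1-p-p',\ p-q,\ p'-q',\ \ast),\tag{3.1}$$
where $\ast$ equals $0$, $2NDw$ and $2NDw'$ in the three problems, respectively.

Problem $\mathsf X_{\omega,N}$ has the solution $u=0$, $u'=(1,1,1,0)$. Problem $\mathsf Y_{\omega,N}$ has the solution $u=(1,1,1,0)$, $u'=0$. Both points solve $\mathsf O_\omega$.

*Remark 3.1.* The cone $K_N$ acts as a ratchet. When $p$ increases, the first constraint carries $s$ along and $w$ stays zero. Only the second constraint can push $s$ back, and each such push also moves $w$, on which the operator is large. A rule must move one of the variables before it can find out which of them has the ratchet.

Fix a rule and a value of its seed. Let $T\in\{2,3,\dots\}\cup\{\infty\}$ be the first index with $\max\{p_T,p'_T\}>1/14$ in the run on $\mathsf O_\omega$. This run does not depend on $N$. Put
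$$V=\{(p,q,p,0):\ 0\le q\le p/2\}.$$
This is a convex cone, and $V\subset K_N\subset K_0$.

**Lemma 3.2.** *The iterates with indices $k\le T$ are the same for the three problems, and their increments $u_k-u_{k-1}$ and $u'_k-u'_{k-1}$ belong to $V$. At each iteration $k<T$, both projections subtract a nonnegative multiple of $n_1=(1,0,-1,0)$.*

*Proof.* We use induction, starting from $u_0=u_1=u'_0=u'_1=0$. Let $k<T$. Suppose that the iterates agree up to index $k$, that their increments lie in $V$, and that $I_1,\dots,I_{k-1}$ agree.

Take any trial parameter $\pi$. The extrapolated points satisfy $\bar u,\bar u'\in V$, $\bar p\le2p_k\le1/7$ and $\bar p'\le1/7$. By (3.1), the residual there is the same vector $(\rho,d,d',0)$ in all three problems, with
$$\rho\ge5/7,\qquad 0\le d,d'\le1/7.$$
The point to be projected in the first variable is
$$\bar u+\tilde\gamma(\rho-d,\ d,\ 0,\ 0)=u^++\mu n_1,$$
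where
$$\mu=\tilde\gamma(\rho-d)/2,\qquad u^+=\bar u+(\mu,\ \tilde\gamma d,\ \mu,\ 0).$$
Since $\mu\ge2\tilde\gamma/7\ge2\tilde\gamma d\ge0$, we have $u^+-\bar u\in V$. Hence $u^+-u_k\in V$ and $u^+\in V$. Moreover, $\langle n_1,u^+\rangle=0$, while $\langle n_1,\cdot\rangle\le0$ on $K_0$. By Lemma 2.3, $u^+$ is the projection onto both $K_0$ and $K_N$. The same computation applies to the second variable, with $\tau,d'$ in place of $\tilde\gamma,d$.

At all these points, the $\ell^2$ components of the variables and of the residual vanish. So the reports coincide in the three problems, for every $\pi$. Thus $I_k$ is the same, and the rule makes the same choice. $\square$

**Theorem 3.3.** *If $T=\infty$ or $p_T>1/14$, then $e_N>1/40$ on $\mathsf X_{\omega,N}$ for every $N$. Otherwise, $e_N>1/40$ on $\mathsf Y_{\omega,N}$ for every $N$.*

*Proof.* For $k<T$, the first component in (3.1) is at least $6/7$. It remains to treat $T\le k\le N$.

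Suppose $p_T>1/14$, and consider the run on $\mathsf X_{\omega,N}$. The cone $K_N$ has the outer normals $n_1$ and $n_2=(-2,2,1,-v)$. By Lemma 2.3, the projection at iteration $k$ subtracts $\mu_kn_1+\nu_kn_2$ with $\mu_k,\nu_k\ge0$. Since $A_Nu$ does not involve $s$, we obtain
$$\begin{aligned}s_{k+1}&=s_k+\alpha_k(s_k-s_{k-1})+\mu_k-\nu_k,\\ w_{k+1}&=(I-4N^2\tilde\gamma_kD^2)\big(w_k+\alpha_k(w_k-w_{k-1})\big)+\nu_kv.\end{aligned}$$
Hence $w_k=W_k(D^2)v$, where $W_0=W_1=0$ and
$$W_{k+1}(\lambda)=(1-4N^2\tilde\gamma_k\lambda)\big(W_k(\lambda)+\alpha_k(W_k(\lambda)-W_{k-1}(\lambda))\big)+\nu_k.$$
In particular, $\deg W_k<k$ for $k\ge1$.

Set $J_k=s_k+W_k(0)$. The multipliers $\nu_k$ cancel, and we get
$$J_{k+1}-J_k=\alpha_k(J_k-J_{k-1})+\mu_k,\qquad J_0=J_1=0.\tag{3.2}$$
Therefore $(J_k)$ is nondecreasing, whatever the stepsizes are. By Lemma 3.2, $\nu_k=0$ for $k<T$, so $W_T=0$ and $J_T=s_T=p_T>1/14$.

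For $T\le k\le N$, the inclusion $u_k\in K_N$ and Lemma 2.4 now give
$$\begin{aligned}\frac1{14}<s_k+W_k(0)&\le2(p_k-q_k)+\|w_k\|+|W_k(0)|\\&\le2|p_k-q_k|+2\|2NDw_k\|\le2\sqrt2\,\|Gz_k\|.\end{aligned}$$
Since $28\sqrt2<40$, the first assertion follows.

In the remaining case $p'_T>1/14$. The same argument then applies to the second variable of $\mathsf Y_{\omega,N}$, with $\beta_k,\tau_k$ in place of $\alpha_k,\tilde\gamma_k$. $\square$

The proof does not restrict how the parameters are selected from iteration $T$ on. The conclusion therefore holds even if the whole problem is revealed to the rule at that time.

We extend (1.2) by continuity, so that $\Phi_N^0=aR/N+bS$ and $\Phi_N^\infty=aR+bS/N$.

**Theorem 3.4.** *For every rule there exists $\omega_*\in[0,\infty]$ such that each guarantee for the rule satisfies*
$$\Psi_N(a,b,R,S)\ge\frac1{644}\,\Phi_N^{\omega_*}(a,b,R,S)\qquad\text{for all }N\ge1\text{ and }a,b,R,S>0.$$
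*If the rule has a guarantee that tends to zero as $N\to\infty$, then $0<\omega_*<\infty$.*

*Proof.* Let $\Omega$ be the set of $\omega\in(0,\infty)$ for which the first alternative of Theorem 3.3 has probability at least $1/2$. This set depends only on the rule.

*Case 1: $\omega\in\Omega$.* Then $\mathbb E\,e_N\ge1/80$ on $\mathsf X_{\omega,N}$. With $m=\min\{b,a/(\omega N)\}$, this problem belongs to $\mathcal P(2a/m,\,2b/m,\,2R/S,\,2)$. Homogeneity gives
$$\Psi_N(a,b,R,S)\ge\frac S{320}\min\Big\{b,\frac a{\omega N}\Big\}.\tag{3.3}$$

*Case 2: $\omega\in(0,\infty)\setminus\Omega$.* Then $\mathbb E\,e_N\ge1/80$ on $\mathsf Y_{\omega,N}$. With $m=\min\{a,\omega b/N\}$, this problem belongs to $\mathcal P(2\omega a/m,\,2\omega b/m,\,2/\omega,\,2S/(\omega R))$. Hence
$$\Psi_N(a,b,R,S)\ge\frac R{320}\min\Big\{a,\frac{\omega b}N\Big\}.\tag{3.4}$$

Put $\omega_*=\inf\Omega$, with $\inf\emptyset=\infty$. Inequality (3.3) holds at $\omega_*$: it is trivial if $\omega_*=\infty$, and otherwise it follows by taking a limit within $\Omega$. Inequality (3.4) also holds at $\omega_*$: it is trivial if $\omega_*=0$, and otherwise it follows by letting $\omega\uparrow\omega_*$.

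Next we recover the classical terms. On the $\ell^2$ factor, take $A=aD$, $B=0$, $x_1=Rv$ and $y_1=0$, with no constraints. Then $x_k=RW_k(D^2)v$ for polynomials with $\deg W_k<k$ and $W_k(0)=1$. Lemma 2.4 gives $\Psi_N\ge aR/(2N)$. By symmetry, $\Psi_N\ge bS/(2N)$.

Combining the four estimates, we obtain
$$\Phi_N^{\omega_*}\le\frac{aR+bS}N+R\min\Big\{a,\frac{\omega_*b}N\Big\}+S\min\Big\{b,\frac a{\omega_*N}\Big\}\le644\,\Psi_N.$$
Finally, neither $\Phi_N^0$ nor $\Phi_N^\infty$ tends to zero. $\square$

To show sharpness, we use FISTA with backtracking [1] in the norm $\|z\|_\omega^2=\|x\|^2+\omega^{-2}\|y\|^2$.

**Algorithm 3.5.** Fix $\omega\in(0,\infty)$. If $Gz_1=0$, stay at $z_1$. Otherwise, put
$$L_0=\frac{\|A^*Gz_1\|^2+\omega^2\|B^*Gz_1\|^2}{\|Gz_1\|^2}$$
and run (1.1) with
$$\alpha_k=\beta_k=\max\Big\{0,\frac{k-2}{k+1}\Big\},\qquad\gamma_k=\frac1{L_k},\qquad\tau_k=\frac{\omega^2}{L_k}.$$
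Here $L_k$ is the first of $L_{k-1},2L_{k-1},4L_{k-1},\dots$ for which $\|G(z_{k+1}-\bar z_k)\|^2\le L_k\|z_{k+1}-\bar z_k\|_\omega^2$.

This is a rule in the sense of Definition 2.1. The proof below is that of [1], applied to comparison points that need not be solutions.

**Theorem 3.6.** *Algorithm 3.5 has the guarantee $3\Phi_N^\omega$.*

*Proof.* Take a problem in $\mathcal P(a,b,R,S)$, with a solution $z^*$ as in Definition 2.2, and assume $Gz_1\ne0$. The identity $\|Gz_1\|^2=\langle Gz_1,G(z_1-z^*)\rangle$ shows that $L_0>0$. Also, $L_0\le a^2+\omega^2b^2$, and the test succeeds whenever $L_k\ge a^2+\omega^2b^2$. Hence $L_k\le2(a+\omega b)^2$.

The point $z_{k+1}$ minimizes $\ell(\cdot\,;\bar z_k)+\frac{L_k}2\|\cdot-\bar z_k\|_\omega^2$ over $Z$. Strong convexity, the test and (2.1) give
$$f(z_{k+1})\le f(z')+\frac{L_k}2\big(\|z'-\bar z_k\|_\omega^2-\|z'-z_{k+1}\|_\omega^2\big),\qquad z'\in Z.$$
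Fix $z=(x,y)\in Z$. Put $t_k=(k+1)/2$, $\delta_k=f(z_k)-f(z)$ and $m_k=z_{k-1}+t_{k-1}(z_k-z_{k-1})$. Choosing $z'=(1-1/t_k)z_k+z/t_k$ and using convexity, we obtain
$$\frac{2t_k^2}{L_k}\delta_{k+1}+\|z-m_{k+1}\|_\omega^2\le\frac{2t_k(t_k-1)}{L_k}\delta_k+\|z-m_k\|_\omega^2.$$

Suppose that $N\ge2$ and $\delta_1,\dots,\delta_N\ge0$. These inequalities telescope, because $t_1=1$, $t_k(t_k-1)\le t_{k-1}^2$ and $L_k\ge L_{k-1}$. We get $2\delta_N\le4L_{N-1}\|z-z_1\|_\omega^2/N^2$, and so
$$e_N\le\|Gz\|+\frac{3(a+\omega b)}N\|z-z_1\|_\omega.$$
This estimate is immediate if $N=1$ or if $\delta_k<0$ for some $k\le N$. In all cases,
$$e_N\le a\|x-x^*\|+\frac{3(a+\omega b)}N\|x-x_1\|+b\|y-y^*\|+\frac{3(b+a/\omega)}N\|y-y_1\|.$$
Minimizing over $x\in\{x_1,x^*\}$ and $y\in\{y_1,y^*\}$ completes the proof. $\square$

If the norms are known and nonzero, the choice $\omega=\|A\|/\|B\|$ gives $e_N\le6M/N$. We can now quantify the cost of not knowing them.

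**Corollary 3.7.** *Let $\Lambda\ge1$ and $N\ge1$, and consider the problems with $1/\Lambda\le\|A\|/\|B\|\le\Lambda$. For every rule, even one designed for these values of $\Lambda$ and $N$, there is such a problem with $M>0$ and*
$$\mathbb E\,e_N\ge\frac M{320}\min\Big\{1,\frac\Lambda N\Big\}.$$
*Algorithm 3.5 with $\omega=1$ satisfies $e_N\le6M\min\{1,\Lambda/N\}$ on all of them.*

*Proof.* By Theorem 3.3, $\mathbb E\,e_N\ge1/80$ on $\mathsf X_{1,N}$ or on $\mathsf Y_{1,N}$. In that problem, let the smaller operator, $B_0$ or $A_0$, also multiply the coordinate $N+1$ of $\ell^2$ by $c=2\max\{1,N/\Lambda\}$. This coordinate is zero in every report, so the run is unchanged. The two norms are now $2N$ and $c$, and their quotient is $\min\{N,\Lambda\}$. Also, $1=\|Gz_1\|\le M\le2c$. This proves the lower bound.

For the upper bound, apply Theorem 3.6 with $a=\|A\|$ and $b=\|B\|$. Use $\Phi_N^1\le(aR+bS)\min\{1,2\Lambda/N\}$ and take the infimum over the admissible $R,S$. $\square$

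*Remark 3.8.*

(1) The lower bounds also hold for multi-step inertia $\bar x_k=x_k+\sum_{j=1}^k\alpha_{kj}(x_j-x_{j-1})$ with $\alpha_{kj}\in[0,1]$, and likewise for $y$. We still have $\bar u-u_k\in V$ and $\bar p\le2p_k$ in Lemma 3.2. The right side of (3.2) becomes $\mu_k$ plus a nonnegative combination of earlier increments.

(2) A deterministic rule may in addition apply $A,A^*,B,B^*$ to finitely many vectors of its choice at each iteration. Its first $N$ iterations on $\mathsf O_\omega$ use finitely many such vectors. Place $D$, $v$ and the extra coordinate of Corollary 3.7 in a subspace of $\ell^2$ orthogonal to their $\ell^2$ components. The answers are then the same in the three problems before iteration $\min\{T,N\}$, and the lower bounds follow as before.

(3) We make no claim about negative inertia, extragradient corrections, trial runs of several iterations, or norm estimation with random test vectors. The hard problems depend on $N$, so the bounds do not describe the asymptotic rate on one fixed problem.

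## 4. An anchored algorithm and a comparison

In this section we show that the loss comes from the form of (1.1). It disappears if each projection step is taken from the starting point. The method below is accelerated dual averaging, due to Nesterov [11] and Tseng [13], with a separate norm estimate for each variable. We analyze it by their estimate-sequence argument.

**Algorithm 4.1.** Take $z_1\in Z$, $h_1=0\in H_3$, and lower estimates $0<a_0\le\|A\|$, $0<b_0\le\|B\|$. For example, $\|A^*Gz_1\|/\|Gz_1\|$ and $\|B^*Gz_1\|/\|Gz_1\|$ will do when they are positive. Set $(\hat a,\hat b)=(a_0,b_0)$. For the current values of $\hat a,\hat b$, write
$$\Pi(h)=\Big(P_C\big(x_1-\tfrac{A^*h}{4\hat a^2}\big),\ P_Q\big(y_1+\tfrac{B^*h}{4\hat b^2}\big)\Big).$$
At iteration $k$, put $\theta_k=2/(k+1)$ and compute
$$\begin{cases}\zeta=\Pi(h_k),\qquad \bar z_k=(1-\theta_k)z_k+\theta_k\zeta,\qquad h_{k+1}=h_k+kG\bar z_k,\\ \zeta^+=\Pi(h_{k+1}),\qquad z_{k+1}=(1-\theta_k)z_k+\theta_k\zeta^+.\end{cases}$$
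Let $(\xi,\eta)=\zeta^+-\zeta$. Double $\hat a$ if $\|A\xi\|>\hat a\|\xi\|$, and double $\hat b$ if $\|B\eta\|>\hat b\|\eta\|$. If either estimate was doubled, repeat iteration $k$.

**Theorem 4.2.** *Algorithm 4.1 satisfies $\|Ax_k-By_k\|\le8M/k$ for all $k\ge1$. The total number of repetitions is at most $\log_2(2\|A\|/a_0)+\log_2(2\|B\|/b_0)$.*

*Proof.* An estimate is doubled only when it is below the corresponding norm. This bounds the number of repetitions and gives $\hat a\le2\|A\|$ and $\hat b\le2\|B\|$.

Put $|z|^2=\hat a^2\|x\|^2+\hat b^2\|y\|^2$, $c_k=k(k-1)/2$ and
$$\psi_k(z)=\sum_{j<k}j\,\ell(z;\bar z_j)+2|z-z_1|^2.$$
The minimizer of $\psi_k$ over $Z$ is $\Pi(h_k)$. We claim that $c_kf(z_k)\le\min_Z\psi_k$. This holds for $k=1$, and it is preserved when $\hat a$ or $\hat b$ increases. In an accepted iteration,
$$\begin{aligned}\min_Z\psi_{k+1}&=\psi_k(\zeta^+)+k\,\ell(\zeta^+;\bar z_k)\\&\ge c_kf(z_k)+2|\zeta^+-\zeta|^2+k\,\ell(\zeta^+;\bar z_k)\\&\ge c_{k+1}\,\ell(z_{k+1};\bar z_k)+2|\zeta^+-\zeta|^2\ \ge\ c_{k+1}f(z_{k+1}).\end{aligned}$$
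The last step uses (2.1), the identity $z_{k+1}-\bar z_k=\theta_k(\zeta^+-\zeta)$, the bound $\frac12\|G(\zeta^+-\zeta)\|^2\le|\zeta^+-\zeta|^2$ given by the tests, and $c_{k+1}\theta_k^2\le2$. This proves the claim.

For $z^*\in\Gamma$ we have $\psi_k(z^*)\le2|z^*-z_1|^2$. Hence $k(k-1)\|Gz_k\|^2\le32M^2$, which gives the result for $k\ge2$. For $k=1$ it follows from $\|Gz_1\|\le M$. $\square$

**Example 4.3.** Consider the pair $\mathsf X_{1,N}$, $\mathsf Y_{1,N}$. Both problems have $\|Gz_1\|=1$ and $M\le4$, and only $N+3$ coordinates of each space play a role. Table 1 bounds the first index $k$ with $\|Ax_k-By_k\|\le10^{-2}$ on the worse of the two problems. The entries are proved bounds, obtained from Theorems 3.3, 3.6 and 4.2.

Table 1: Iteration bounds for Example 4.3.

| Method | Norms supplied | Index $k$ |
|---|---|---|
| Algorithm 1.3 with any deterministic rule, including Algorithm 1.2 | no | $>N$ |
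| Algorithm 3.5 with $\omega=1$ | no | $\le2400N$ |
| Algorithm 3.5 with $\omega=\lVert A\rVert/\lVert B\rVert$ | yes | $\le2400$ |
| Algorithm 4.1 with $a_0=b_0=1$ | no | $\le3200$, with at most $4+\log_2N$ repetitions |

On this pair, every deterministic rule for (1.1) needs a number of iterations at least proportional to the quotient of the two norms. The work of the anchored algorithm grows at most logarithmically with that quotient.
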